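# Morse Programs: Sharp Moment Bounds for the Number of Critical Points

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We count the critical points of $f(x)-u^Tx$ on a ball in $\mathbb R^n$ under $m$ equality constraints $g(x)=b+v$, where $1\le m<n$. For every real $q\ge1$, we prove that the $q$-th power of this number is locally integrable in $(u,v)$ if $f\in C^{q+1}$ and $g\in C^{q(n-m+1)}$. Neither order of smoothness can be lowered. For $q=1$ these are exactly the hypotheses under which Fujiwara proved that the number is finite almost everywhere. As a consequence, the Betti numbers and the total absolute curvature of the fibers of a $C^k$ map from the ball to $\mathbb R^m$, $k\ge n-m+1$, belong to $L^{k/(n-m+1)}$. This exponent is best possible.

AMS(MOS) Subject Classification: 90C31, 58K05, 26B15

Key Words: Morse programs, Critical points, Quantitative Sard theorem, Banach indicatrix

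## SIGNIFICANCE AND EXPLANATION

A random change in the prices and resource levels of a smooth nonconvex program on a ball leaves it with finitely many critical points. A method that examines all of them still has infinite expected cost if their number has infinite mean. We determine how smooth the data must be to guarantee a finite mean, a finite variance, or any higher finite moment.

## Introduction

Consider the programs

$$(\bar P(u,v)):\qquad \underset{\|x\|^2\le c}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)=b+v\},$$

where $x,u\in\mathbb R^n$, $v\in\mathbb R^m$, $c>0$ and $1\le m<n$. Let $N(u,v)$ be the number of critical points. Fujiwara [6] showed that if $f\in C^2$ and $g\in C^{n-m+1}$, then $N$ is finite and locally constant on an open set of full measure. We ask whether $N$ is integrable, and to which power.

Our main result (Theorem A) is that for every real $q\ge1$ and every $a>0$,

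$$\int_{\|u\|\le a}\int_{\mathbb R^m}N(u,v)^q\,dv\,du\ \le\ C\,a^m\big(a+\|f\|_{C^{q+1}}\big)^{n-m}\prod_{i=1}^m\|g_i\|_{C^{q(n-m+1)}},$$

where $C$ depends only on $n,m,q,c$. Both orders of smoothness are optimal (Theorem B). Even the case $q=1$ is not immediate from the area formula, since Lagrange multipliers can be unbounded near the critical set of $g$.

The genericity theorems of Spingarn and Rockafellar [13] and of [6] are qualitative. The closest quantitative results that we know are the following.

* For $m=1$, the theory of variations of Kronrod, Vitushkin and Ivanov [11], [14], [9] estimates the number of components of the level sets. In particular, its mean is finite for $g\in C^n$. The mean total curvature of level curves on surfaces was bounded by Polterovich and Sodin [12]. The persistence estimates of [2] give integrable Betti numbers of sublevel sets for $g\in C^k$, $k>n$.
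* For general $m$, Yomdin [15] bounded integrals of powers of the Betti numbers of the fibers of a $C^k$ map. His method gives powers below $(k-n+m-1)/n$. Corollary 9 reaches the optimal power $k/(n-m+1)$, endpoint included.
* Gass and Stecconi [7] proved that the number of critical points of a $C^{q+1}$ Gaussian field in a compact set has a finite $q$-th moment if its $q$-jet is nondegenerate at each point. See also Ancona and Letendre [1]. Corollary 7 needs only nondegeneracy of the gradient.

The proof uses a stopping time of Calderón–Zygmund type and Yomdin's reparametrization method [16]. To combine them, we enlarge the class of Lagrange systems to one that is stable under rescaling and under degenerate changes of variables. Small cubes are then of two kinds. On the first kind, one equation can be eliminated. The second kind reproduces the original problem, but has so little total volume that its contribution can be absorbed.

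## 1. Preliminaries and Notation

Put $I=[0,1]$ and $\mathbb D=\{x:\|x\|^2\le c\}$. For vectors and matrices, $|\cdot|$ is the largest absolute value of an entry, and $\|\cdot\|$ is the Euclidean or operator norm. For a matrix $X$, put $\sigma(X)=\min_{\|\mu\|=1}\|\mu^TX\|$, with $\sigma(X)=\infty$ if $X$ has no rows. For square $L$ and $Y$ we have $\sigma(LXY)\le\|L\|\sigma(X)\|Y\|$. We write $\alpha\wedge\beta=\min\{\alpha,\beta\}$.

For noninteger $s>0$, $C^s$ is the Hölder class $C^{\lfloor s\rfloor,s-\lfloor s\rfloor}$, and $[F]_s$ is the largest Hölder constant of a partial derivative of order $\lfloor s\rfloor$. For integer $s$, $[F]_s$ is the largest supremum norm of a partial derivative of order $s$. The norm $\|F\|_s$ is the maximum of $[F]_s$ and the supremum norms of all partial derivatives of order at most $s$.

A *critical point* of a program is a feasible point at which the gradients of the active constraints are independent and their span contains the gradient of the objective. For Morse programs this agrees with [6]. Every counting function below counts preimages under a continuous map on a $\sigma$-compact set, or is a sum of such functions, and so is Borel measurable.

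We use the following known facts.

**(1.1)** On a fixed cube, $\|F\|_s\le C(\sup|F|+[F]_s)$, and $\|F-P\|_s\le C[F]_s$ for a Taylor polynomial $P$ of degree less than $s$. Functions on a cube or ball extend to the whole space with comparable $C^s$ norm. Products preserve $C^s$ bounds, and so does composition with an inner map whose derivatives are bounded in the class $C^{\max\{s,1\}}$.

Suppose $s>1$, $F:\mathbb R^n\to\mathbb R^n$, $\|DF\|_{s-1}\le K$ and $|\det DF(x)|\ge1/K$. Then $F$ has a local inverse $\psi$ on a cube of side $\rho$ centered at $F(x)$, with $\|D\psi\|_{s-1}\le K'$, whose image contains the ball of radius $\rho'$ about $x$. The positive numbers $\rho,\rho',K'$ depend only on $K,s,n$.

**(1.2)** (Area formula.) If $F:I^n\to\mathbb R^n$ is $C^1$ and $E$ is a Borel set, then
$$\int\#(E\cap F^{-1}(y))\,dy=\int_E|\det DF|.$$

**(1.3)** (See [4].) If $i\ge1$ and $|\varphi^{(i)}|\ge\alpha>0$ on an interval, then the subset on which $|\varphi|\le\delta$ has length at most $C_i(\delta/\alpha)^{1/i}$.

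**(1.4)** (Yomdin–Gromov lemma [16], [8], [3].) Let $Y\subset[-1,1]^M$ be a compact semialgebraic set of dimension at most $n$, and let $l$ be a positive integer. Then $Y$ is the union of the images of at most $C$ maps $I^n\to Y$ with $C^l$ norm at most $1$. Here $C$ depends only on $M,n,l$ and the number and degrees of the polynomials defining $Y$.

**(1.5)** ([6], Corollary 3.) If $f\in C^2$ and $g\in C^{n-m+1}$, then $(\bar P(u,v))$ is a *Morse program* for almost every $(u,v)$. This means that $b+v$ is a regular value of $g|_{\mathbb D}$ and $g|_{\partial\mathbb D}$, that the objective is a Morse function on $M_v=g^{-1}(b+v)\cap\mathbb D$ and on $\partial M_v$, and that none of its critical points on $M_v$ lies on $\partial M_v$.

## 2. Reduced Systems: Definition and Properties

Split $x=(x',x'')$ and $u=(u',u'')$ so that $Dg=(B\ \ A)$ with $B$ square. Where $B$ is invertible, put $Z=B^{-1}A$. After elimination of the multipliers, the Lagrange equations read
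$$u''=\nabla''f-Z^T(\nabla'f-u').$$
The next definition keeps the form of this equation, but replaces the identity $Dg=(B\ \ A)$ by an inequality.

Fix a real $q\ge1$ and an integer $d\ge0$, and put
$$k=q(d+1).$$
Note that $k-1\ge q$ if $d\ge1$. In this section $m,r\ge0$ are integers, $n=m+d$, and $r=0$ whenever $d=0$. Constants may depend on $q,d,m,r$ without mention.

**Definition.** A *system of type $(m,r)$ and size $K\ge1$* consists of maps
$$g:I^n\to\mathbb R^m,\quad A:I^n\to\mathbb R^{r\times d},\quad B:I^n\to\mathbb R^{r\times r},\quad \Phi:I^n\times\mathbb R^{r\times d}\to\mathbb R^d$$
with $\|g\|_k,\ \|A\|_{k-1},\ \|B\|_{k-1},\ \|\Phi\|_q\le K$. A point $x$ is *admissible* if $B(x)$ is invertible and, with $Z=B^{-1}A$,
$$|Z(x)|\le1,\qquad \big(1\wedge\sigma(Dg(x))\big)\,\|B(x)^{-1}\|\le K.\tag{2.1}$$
If $r=0$, then $A,B,Z$ are absent and every point is admissible. The *counting function* of the system is
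$$\nu(v,w)=\#\{x\text{ admissible}:\ g(x)=v,\ \Phi(x,Z(x))=w\}.$$
The type $(m,r)$ is *bounded* if, for every $K$, all systems of that type and of size $K$ satisfy $\|\nu\|_{L^q(\mathbb R^n)}\le C(K)$.

We shall prove that every type is bounded. For $\tau\ge1$, let $\Gamma(\tau)$ be the supremum of $\|\nu\wedge\tau\|_{L^q}$ over the systems of type $(m,r)$ and size $1$. It is finite, since these counting functions vanish outside $[-1,1]^n$.

**Lemma 1.** *If $m\ge1$, every system of size $K$ satisfies $\|\nu\wedge\tau\|_{L^q}\le C(K)\Gamma(\tau)$.*

**Proof.** For some $C_0\ge1$ we have $\sigma(Dg)\le C_0K$, and hence $\sigma(Dg)\le C_0K(1\wedge\sigma(Dg))$. Divide $A,B,\Phi$ by $K$ and $g$ by $C_0K^3$. The result is a system of size $1$ with the same $Z$, and admissible points remain admissible. The variables $v,w$ are dilated by factors that depend only on $K$. Q.E.D.

We collect the entries of $Dg$, $A$ and $B$ into a single map
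$$T=(Dg,A,B).$$

**Lemma 2.** *Let $k>1$ and $m\ge1$. Suppose that type $(m-1,r)$ is bounded, and that type $(m,r-1)$ is bounded if $r\ge1$. For a system of type $(m,r)$ and size $K$, let $\nu^*$ count only the admissible points with $|T(x)|\ge1$. Then $\|\nu^*\|_{L^q}\le C(K)$.*

**Proof.** At an admissible point, $|A|=|BZ|\le r|B|$. Thus at every counted point some entry of $B$ or $Dg$ has absolute value at least $\alpha=1/(r+1)$. We treat each entry separately. Below, $K'$ denotes constants depending on $K$.

*An entry of $B$.* Permuting the rows of $(B\ \ A)$ leaves $Z$ unchanged, and permuting the columns of $B$ permutes the rows of $Z$. So we may assume that the entry is $B_{11}$. Separate the first row and column:
$$B=\begin{pmatrix}B_{11}&B_{12}\\B_{21}&B_{22}\end{pmatrix},\qquad A=\begin{pmatrix}A_1\\A_2\end{pmatrix}.$$
Choose a smooth function $\chi$ on $\mathbb R$ with $\chi(t)=1/t$ for $|t|\ge\alpha$, and put $\beta=\chi(B_{11})$. Choose a smooth compactly supported $\zeta$ with $\zeta(Z')=1$ for $|Z'|\le1$. Define
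$$B'=B_{22}-\beta B_{21}B_{12},\qquad A'=A_2-\beta B_{21}A_1,$$
$$\Phi'(x,Z')=\zeta(Z')\,\Phi\left(x,\begin{pmatrix}\beta(A_1-B_{12}Z')\\Z'\end{pmatrix}\right).$$
Since $k-1\ge q$, the maps $(g,A',B',\Phi')$ form a system of type $(m,r-1)$ and size $K'$.

At the points under consideration, $B'$ is the Schur complement of $B_{11}$. Hence $(B')^{-1}$ is a block of $B^{-1}$, the matrix $Z'=(B')^{-1}A'$ consists of the last $r-1$ rows of $Z$, and $\Phi'(x,Z')=\Phi(x,Z)$. These points are therefore admissible for the new system and have the same values $(v,w)$. The bound follows from the hypothesis.

*An entry of $Dg$.* We may assume that it is $\partial_1g_1$. Extend the data to all $x\in\mathbb R^n$. By (1.1), the points under consideration are covered by the images of at most $K'$ local inverses $\psi$ of
$$x\mapsto(g_1(x),x_2,\dots,x_n).$$
Each is defined on a cube of side $\rho=\rho(K)$ and satisfies $\|D\psi\|_{k-1}\le K'$.

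Fix $\psi$ and its first argument $v_1$. Parametrize the corresponding slice by $\psi_{v_1}(y)=\psi(v_1,y_0+\rho y)$, $y\in I^{n-1}$. Composing $(g_2,\dots,g_m)$, $A$, $B$ and $\Phi$ with $\psi_{v_1}$ gives a system $(g',A',B',\Phi')$ of type $(m-1,r)$ and size $K'$. We have
$$Dg\,D\psi=\begin{pmatrix}1&0\\ *&\rho^{-1}Dg'\end{pmatrix},$$
with the starred block bounded. Multiplication on the left by a bounded square matrix turns this into $\operatorname{diag}(1,Dg')$. Therefore
$$1\wedge\sigma(Dg')\le K'\big(1\wedge\sigma(Dg)\big).$$
After enlarging the size $K'$, admissible points on the slice remain admissible. By hypothesis, the integral of the $q$-th power of their count over $(v_2,\dots,v_m,w)$ is at most $C(K)$. Now integrate over $v_1$, which ranges over an interval of length $\rho$. Q.E.D.

The next two lemmas concern an arbitrary vector-valued map $T$ on $I^n$ and an arbitrary $s>0$.

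**Lemma 3.** *There are $\Lambda\ge2^s$, $\gamma>0$ and $C$, depending only on $n$ and $s$, with the following property. Suppose $\|T\|_s\le1$. For a closed dyadic cube $Q\subset I^n$ of side $\varepsilon$, put*
$$E_Q=\{x\in Q:\ \Lambda(\varepsilon/2)^s<|T(x)|\le\Lambda\varepsilon^s\}.$$
*These sets cover $\{T\ne0\}$. The cubes with $E_Q\neq\emptyset$ can be divided into families $\mathcal F_0,\mathcal F_1,\dots$ such that*
$$\sup_Q|T|\le\Lambda2^{js}\varepsilon^s\quad(Q\in\mathcal F_j),\qquad\quad \sum_{Q\in\mathcal F_j}\operatorname{vol}Q\le C2^{-\gamma j}.\tag{2.2}$$

**Proof.** The covering assertion follows from $|T|\le1\le\Lambda$.

Call a dyadic cube of side $\rho$ *high* if $|T|>\Lambda(\rho/2)^s$ somewhere on it. A cube $Q$ with $E_Q\ne\emptyset$ is high, so it lies in a unique maximal high cube $Q^*$, of side $\rho$ say. Either $Q^*=I^n$ or its parent is not high. In both cases $\sup_{Q^*}|T|\le\Lambda\rho^s$. Put $Q$ in $\mathcal F_j$ if $\varepsilon=2^{-j}\rho$. This gives the first inequality.

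The maximal cubes have disjoint interiors. It therefore suffices to show that the cubes of $\mathcal F_j$ occupy at most the fraction $C2^{-\gamma j}$ of each $Q^*=x^*+\rho I^n$. Put
$$U(y)=\Lambda^{-1}\rho^{-s}\,T(x^*+\rho y).$$
Then $2^{-s}<\sup|U|\le1$ and $[U]_s\le1/\Lambda$, so $\|U\|_s\le C$. Choose a component $\varphi$ of $U$ with $\sup|\varphi|>2^{-s}$.

Let $p=\lceil s\rceil-1$. For $0\le i\le p$, let $\mu_i$ be the maximum of $|\partial_\xi^i\varphi(y)|$ over $y\in I^n$ and unit vectors $\xi$. There is $C_1=C_1(n,s)\ge1$ such that the oscillation of $\partial_\xi^i\varphi$ on $I^n$ is at most $C_1\mu_{i+1}$ for $i<p$, and at most $C_1/\Lambda$ for $i=p$.

Let $i$ be the first index less than $p$ with $2C_1\mu_{i+1}\le\mu_i$, and let $i=p$ if there is none. Then
$$\mu_i\ge\alpha:=2^{-s}(2C_1)^{-p}.$$
Take $\Lambda=2C_1/\alpha$. In either case the oscillation of $\partial_\xi^i\varphi$ is at most $\mu_i/2$. For a maximizing $\xi$, it follows that $|\partial_\xi^i\varphi|\ge\alpha/2$ throughout $I^n$.

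If $i\ge1$, apply (1.3) on the lines parallel to $\xi$. If $i=0$, the set $\{|\varphi|<\alpha/2\}$ is empty. In both cases
$$\operatorname{vol}\{|\varphi|\le\delta\}\le C\delta^{1/\lceil s\rceil}\qquad(\delta>0).$$
In the variable $y$, a cube of $\mathcal F_j$ inside $Q^*$ has side $2^{-j}$ and contains a point where $|U|\le2^{-js}$. So it lies in $\{|\varphi|\le C2^{-j(1\wedge s)}\}$. This proves (2.2) with $\gamma=(1\wedge s)/\lceil s\rceil$. Q.E.D.

The following consequence of (1.4) is essentially due to Yomdin [16].

**Lemma 4.** *Suppose $[T]_s\le1$. Then $\{|T|\le\Lambda\}$ is covered by the images of at most $C$ maps $\phi:I^n\to I^n$ with $\|\phi\|_{s+1}\le C$ and $\|T\circ\phi\|_s\le C$. Here $C$ depends only on $s$, $\Lambda$ and the dimensions.*

**Proof.** Write $T=P+e$, where $P$ is a polynomial of degree less than $s$ and $\|e\|_s\le C_2$. Put $\Lambda'=\Lambda+C_2$. Apply (1.4), with $l=\lceil s\rceil+1$, to
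$$\{(y,P(y)/\Lambda'):\ y\in I^n,\ |P(y)|\le\Lambda'\}.$$
Let $\phi$ run through the $y$-components of the resulting maps. Their images cover $\{|T|\le\Lambda\}$. Both $\phi$ and $P\circ\phi$ are bounded in $C^l$, and $e\circ\phi$ is bounded in $C^s$ by (1.1). Q.E.D.

**Proposition 5.** *For every $q\ge1$ and $d\ge0$, every type is bounded.*

**Proof.** If $k=1$, then $q=1$ and $d=r=0$, and the assertion follows from (1.2). Assume $k>1$ and put $s=k-1$.

*The inductive step.* We show that the hypotheses of Lemma 2 imply that type $(m,r)$ is bounded. Take a system of this type and of size $1$, and apply Lemma 3 to $T=(Dg,A,B)$.

Admissible points with $T=0$ exist only if $r=0$. They are then critical points of $(g,\Phi):I^n\to\mathbb R^n$, so their values form a null set by (1.2). Hence
$$\nu\le\sum_Q\nu_Q\quad\text{almost everywhere},$$
where $\nu_Q$ counts the admissible points in $E_Q$.

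For $Q=x_Q+\varepsilon I^n\in\mathcal F_j$, write $x=x_Q+\varepsilon y$ and put
$$\tilde g(y)=\frac{g(x)-g(x_Q)}{\varepsilon^k},\qquad \tilde A(y)=\frac{A(x)}{\varepsilon^s},\qquad \tilde B(y)=\frac{B(x)}{\varepsilon^s},\qquad \tilde\Phi(y,Z)=\Phi(x,Z).$$
Then $\tilde T(y)=\varepsilon^{-s}T(x)$, $[\tilde T]_s\le1$ and $\|\tilde\Phi\|_q\le1$. The matrix $Z$ is unchanged. Since $1\wedge t\sigma\le t(1\wedge\sigma)$ for $t\ge1$, the admissible points of $E_Q$ become points that satisfy (2.1) with $K=1$, and at which
$$1<|\tilde T|\le\Lambda.$$
Let $\tilde\nu_Q$ count these points for the rescaled data. Changing variables in $v$ gives
$$\|\nu_Q\wedge\tau\|_{L^q}=\varepsilon^{km/q}\,\|\tilde\nu_Q\wedge\tau\|_{L^q}\le\operatorname{vol}Q\cdot\|\tilde\nu_Q\wedge\tau\|_{L^q},\tag{2.3}$$
because $km/q=m(d+1)\ge m+d=n$.

We estimate the last norm in two ways. First, by (2.2) and (1.1), the rescaled data form a system whose size is bounded in terms of $j$. Lemma 2 gives
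$$\|\tilde\nu_Q\|_{L^q}\le C(j).\tag{2.4}$$

Second, apply Lemma 4 to $\tilde T$. For each of its maps $\phi$, the derivative $D(\tilde g\circ\phi)=(D\tilde g\circ\phi)D\phi$ is bounded in $C^s$. Thus
$$\tilde g\circ\phi-\tilde g(\phi(0)),\qquad\tilde A\circ\phi,\qquad\tilde B\circ\phi,\qquad\tilde\Phi(\phi(\cdot),\cdot)$$
form a system of type $(m,r)$ whose size is bounded *independently of $j$*. Also $\sigma(D(\tilde g\circ\phi))\le C\,\sigma(D\tilde g\circ\phi)$. So, after enlarging the size by a fixed factor, every preimage under $\phi$ of a point counted by $\tilde\nu_Q$ is admissible. This does not require $\phi$ to be injective or nonsingular. It follows that $\tilde\nu_Q$ is at most a sum of boundedly many translates of counting functions of such systems. By Lemma 1 and the subadditivity of $t\mapsto t\wedge\tau$,
$$\|\tilde\nu_Q\wedge\tau\|_{L^q}\le C\,\Gamma(\tau),\tag{2.5}$$
with $C$ independent of $j$ and $\tau$.

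Use (2.4) for $j\le J$ and (2.5) for $j>J$. Sum (2.3) by Minkowski's inequality and (2.2), and take the supremum over all systems of size $1$. We obtain
$$\Gamma(\tau)\le C'(J)+C''\,2^{-\gamma J}\,\Gamma(\tau),$$
where neither constant depends on $\tau$, and $C''$ does not depend on $J$. Choose $J$ with $C''2^{-\gamma J}\le1/2$. Since $\Gamma(\tau)$ is finite, $\Gamma(\tau)\le2C'(J)$ for all $\tau$. Lemma 1 and monotone convergence now show that type $(m,r)$ is bounded.

*The case $d=0$.* Type $(0,0)$ is bounded, since $I^0$ is a point. By the inductive step, every type $(m,0)$ is bounded. In other words, in every dimension $m$, the function $v\mapsto\#F^{-1}(v)$ is bounded in $L^q$ when $F:I^m\to\mathbb R^m$ is bounded in $C^q$.

*The case $d\ge1$.* For a system of type $(0,r)$, condition (2.1) gives $\|B^{-1}\|\le K$, and hence $|\det B|\ge K^{-r}$, at admissible points. Choose a smooth $\chi$ with $\chi(t)=1/t$ for $|t|\ge K^{-r}$. At admissible points, $\Phi(x,Z(x))$ agrees with
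$$F(x)=\Phi\big(x,\ \chi(\det B(x))\operatorname{adj}(B(x))\,A(x)\big).$$
Since $k-1\ge q$, the map $F:I^d\to\mathbb R^d$ is bounded in $C^q$. By the case $d=0$, type $(0,r)$ is bounded. The inductive step, with induction on $m+r$, gives all other types. Q.E.D.

Taking $d=0$ and scaling each component, we obtain a bound for the Banach indicatrix.

**Corollary 6.** *If $q\ge1$ and $F\in C^q(I^n,\mathbb R^n)$, then*
$$\int_{\mathbb R^n}\big(\#F^{-1}(y)\big)^q\,dy\le C(n,q)\prod_{i=1}^n\|F_i\|_q.$$

**Remark.** For $q=1$ this follows from the area formula. The case $n=1$ belongs to the classical theory of variations (see [9]). For $n>1$, smaller powers were obtained in [15].

**Corollary 7.** *Let $q$ be a positive integer. Let $F$ be an $\mathbb R^n$-valued Gaussian field on an open subset of $\mathbb R^n$, with almost surely $C^q$ paths. If $F(x)$ has nonsingular covariance for each $x$, then the number of zeros of $F$ in any compact subset has a finite $q$-th moment. In particular, this holds for the critical points of a $C^{q+1}$ Gaussian function whose gradient has nonsingular covariance at each point.*

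**Proof.** It suffices to work on a small cube about a point $x_0$. By Fernique's theorem, $\|F\|_q$ has finite moments of all orders there. Put
$$\xi=F(x_0),\qquad L(x)=\operatorname{Cov}(F(x),\xi)\operatorname{Cov}(\xi)^{-1}.$$
Then $L$ is $C^q$, and it is invertible on the cube if the cube is small. The Gaussian field $W=\xi-L^{-1}F$ is uncorrelated with $\xi$, and so independent of it. The zeros of $F$ are the solutions of $W(x)=\xi$. Since $\xi$ has a bounded density, Corollary 6 bounds the $q$-th moment by $C\,\mathbb E\|W\|_q^n<\infty$. Q.E.D.

## 3. Equality Constraints and One Regular Inequality Constraint: Moment Bounds

A *patch* of dimension $\ell$ in $\mathbb R^n$ is a set which, after a permutation of coordinates, has the form
$$X=\{\iota(y):y\in Q\},\qquad\iota(y)=(y,\eta(y)),$$
with $Q$ a closed cube in $\mathbb R^\ell$. Given $f$ and an $\mathbb R^m$-valued $g$, let $N_X(u,v)$ count the $y\in Q$ such that $g(\iota(y))=v$, the derivative $D(g\circ\iota)(y)$ is onto, and its kernel is annihilated by the derivative of $f\circ\iota-u^T\iota$ at $y$.

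**Lemma 8.** *Let $q\ge1$, $0\le m\le\ell$ and $d=\ell-m$. Suppose that $\|\eta\|_{q+1}$, $\|f\circ\iota\|_{q+1}$ and $\|g\circ\iota\|_{q(d+1)}$ are at most $K$. Then for $0<a\le K$,*
$$\int_{\|u\|\le a}\int_{\mathbb R^m}N_X(u,v)^q\,dv\,du\le C(K,Q,n,q)\,a^{n-d}.$$

**Proof.** If $d=0$, apply Corollary 6 to $g\circ\iota$. Let $d\ge1$.

At each counted point, some $m\times m$ minor of $D(g\circ\iota)$ has the largest absolute value, and it is nonzero. It suffices to count the points at which a given minor is largest. Order the coordinates $y=(y',y'')$ so that $D(g\circ\iota)=(B\ \ A)$ and this minor is $\det B$. By Cramer's rule, $Z=B^{-1}A$ satisfies $|Z|\le1$. Moreover $D(g\circ\iota)=B\,(\mathrm{Id}\ \ Z)$, so
$$\sigma(D(g\circ\iota))\,\|B^{-1}\|\le\|(\mathrm{Id}\ \ Z)\|\le C.$$

Write $u=(u',u'',u''')\in\mathbb R^m\times\mathbb R^d\times\mathbb R^{n-\ell}$. Fix $u'$ and $u'''$ of norm at most $a$, and put $F=f\circ\iota-(u''')^T\eta$. The kernel of $(B\ \ A)$ consists of the vectors $(-Z\xi,\xi)$. So the condition for a critical point is
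$$u''=\Phi(y,Z(y)),\qquad\Phi(y,Z)=\nabla''F(y)-Z^T\big(\nabla'F(y)-u'\big).$$
Multiply $\Phi$ by a smooth cutoff in $Z$ that equals $1$ for $|Z|\le1$, and rescale $Q$ to $I^\ell$. This gives a system of type $(m,m)$ and bounded size, for which all the points being counted are admissible. Proposition 5 bounds the integral over $(v,u'')$ uniformly in $(u',u''')$. Integration over the remaining $n-d$ coordinates gives the factor $a^{n-d}$. Q.E.D.

**Theorem A.** *Let $1\le m<n$, let $q\ge1$ be real, and put $k=q(n-m+1)$. If $f\in C^{q+1}(\mathbb D)$ and $g\in C^k(\mathbb D,\mathbb R^m)$, then for every $a>0$ the number of critical points of $(\bar P(u,v))$ satisfies*
$$\int_{\|u\|\le a}\int_{\mathbb R^m}N(u,v)^q\,dv\,du\le C(n,m,q,c)\;a^m\big(a+\|f\|_{q+1}\big)^{n-m}\prod_{i=1}^m\|g_i\|_k.\tag{3.1}$$
*In particular, $N$ is locally integrable if $f\in C^2$ and $g\in C^{n-m+1}$.*

**Proof.** By translating $v$ we may take $b=0$. If some $g_i$ vanishes identically, there are no critical points. Otherwise, divide each $g_i$ and $v_i$ by $\|g_i\|_k$, and divide $f,u,a$ by $a+\|f\|_{q+1}$. Both sides of (3.1) change by the same factor. We may thus assume $\|g_i\|_k=1$ and $a+\|f\|_{q+1}=1$.

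Extend $f$ and $g$ to a cube containing $\mathbb D$. Lemma 8 with $\ell=n$ bounds the integral for the interior critical points by $Ca^m$.

Cover $\partial\mathbb D$ by finitely many smooth patches of dimension $n-1$ contained in $\partial\mathbb D$. Every critical point on $\partial\mathbb D$ is counted by $N_X$ for one of these patches. Lemma 8 with $d=n-m-1$ bounds each corresponding integral by $Ca^{m+1}\le Ca^m$. Minkowski's inequality completes the proof. Q.E.D.

When $b+v$ is a regular value of $g|_{\mathbb D}$ and $g|_{\partial\mathbb D}$, let $\beta(v)$ be the sum of the Betti numbers of $M_v$. Let $\kappa(v)$ be the total absolute curvature of $M_v\setminus\partial M_v$ in the sense of Chern and Lashof [5]. We normalize it as the mean number of critical points of $u^Tx$ on that manifold, over unit vectors $u$.

**Corollary 9.** *If $1\le m<n$ and $g\in C^k(\mathbb D,\mathbb R^m)$ with real $k\ge n-m+1$, then*
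$$\int_{\mathbb R^m}\big(\beta(v)+\kappa(v)\big)^{k/(n-m+1)}\,dv\le C(n,m,k,c)\prod_{i=1}^m\|g_i\|_k.$$

**Proof.** Take $f=0$, $a=1$ and $q=k/(n-m+1)$. By (1.5) and the Morse inequalities for manifolds with boundary (see [10]), $\beta(v)\le N(u,v)$ almost everywhere. Also, $\kappa(v)$ is at most the mean of $N(u,v)$ over $\|u\|\le1$. Apply Jensen's inequality and Theorem A. Q.E.D.

**Remark.** Thus the smoothness $C^{n-m+1}$ in Sard's theorem, which makes almost every fiber a manifold, also makes the Betti numbers and the total curvature of the fibers integrable.

## 4. Equality Constraints and One Regular Inequality Constraint: Sharpness

The examples use the familiar device of packing many small bumps into a ball.

**Lemma 10.** *Let $q\ge1$, let $e$ be a positive integer, and let $\delta>0$. There are a function $\varphi_e:\mathbb R^e\to[0,\infty)$ supported in $\{\|y\|<\delta\}$, positive numbers $t_j\to0$, and integers $L_j$, such that:*

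*(a) $\varphi_e\in C^s$ for every $s<qe$;*

*(b) for $0<t<t_j$, the set $\{\varphi_e=t\}$ contains $L_j$ disjoint spheres of dimension $e-1$ on which $\nabla\varphi_e\ne0$;*

*(c) $t_jL_j^q\to\infty$;*

*(d) for each $t>0$, there is a $C^\infty$ function which equals $\varphi_e$ on $\{\varphi_e>t\}$ and takes values in $[0,t]$ elsewhere.*

**Proof.** Let $\theta(y)=\exp\big(1-1/(1-\|y\|^2)\big)$ for $\|y\|<1$, and $\theta(y)=0$ otherwise. For large $j$, choose disjoint balls in $\{\|y\|<\delta/2\}$ with radii comparable to $j^{-2}$. In the $j$-th ball, choose $L_j$ disjoint balls of radius $2^{-j}$ with centers $y_{ji}$, where $L_j$ is comparable to $(2^jj^{-2})^e$. Put $t_j=jL_j^{-q}$ and
$$\varphi_e(y)=\sum_j\sum_{i=1}^{L_j}t_j\,\theta\big(2^j(y-y_{ji})\big).$$
The $j$-th inner sum has $C^s$ norm at most $C_s\,t_j2^{js}$, which is summable for $s<qe$. This proves (a). Properties (b) and (c) hold by construction. For (d), keep only the finitely many terms with $t_j>t$. Q.E.D.

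**Theorem B.** *Let $1\le m<n$ and $q\ge1$. There are programs of each of the following kinds for which the integral in (3.1) is infinite for every $a>0$:*

*(a) $f=0$, and $g\in C^s$ for all $s<q(n-m+1)$;*

*(b) $g$ is linear, and $f\in C^s$ for all $s<q+1$.*

*In (a), and in (b) if $q>1$, almost every $(\bar P(u,v))$ is nevertheless a Morse program. In (a), neither $\beta$ nor $\kappa$ belongs to $L^q$.*

**Proof.** Take $b=0$, and take $\delta$ small compared with $\sqrt c$.

(a) Let
$$g(x)=\big(x_1,\dots,x_{m-1},\ \varphi_{n-m+1}(x_m,\dots,x_n)\big).$$
Suppose $\|(v_1,\dots,v_{m-1})\|<\delta$ and $0<v_m<t_j$. Then $L_j$ components of $M_v$ are spheres in the interior of $\mathbb D$. Every linear function has at least two critical points on each of them. Hence $N(u,v)$, $\beta(v)$ and $\kappa(v)$ are at least $2L_j$ wherever they are defined. Each of the three integrals is at least a fixed positive multiple of $t_jL_j^q$ for every large $j$, and so is infinite.

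For $|v_m|>t>0$, Lemma 10(d) gives a $C^\infty$ program with the same feasible set and the same data near that set. By (1.5), applied for a sequence $t\to0$, almost every $(\bar P(u,v))$ is a Morse program.

(b) Let
$$g(x)=(x_1,\dots,x_m),\qquad f(x)=\frac12\sum_{m<i<n}x_i^2+\int_0^{x_n}\varphi_1(t)\,dt.$$
The interior critical points are given by $x_i=v_i$ for $i\le m$, $x_i=u_i$ for $m<i<n$, and $\varphi_1(x_n)=u_n$. Thus $N(u,v)\ge2L_j$ whenever $0<u_n<t_j$ and the other parameters lie in a fixed small neighborhood of $0$. The integral is again infinite. If $q>1$, then $f\in C^2$, and (1.5) applies. Q.E.D.

**Remark.** Let $l\ge2$ and $k\ge n-m+1$. By Theorems A and B, the largest $q$ such that $N\in L^q_{\rm loc}$ for all $f\in C^l$ and $g\in C^k$ is
$$q=\min\Big\{\,l-1,\ \frac{k}{n-m+1}\Big\}.$$
Theorem B(a) also shows that the exponent in Corollary 9 cannot be increased.

## 5. Fixed and Variable Constraints

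The argument extends to the general program of [6], Section 5:

$$(S(u,v,w)):\qquad\underset{G(x)\le0,\ H(x)=0}{\text{minimize}}\ \{f(x)-u^Tx\ \text{ subject to }\ g(x)\le v,\ h(x)=w\}.$$

Here $g:\mathbb R^n\to\mathbb R^m$ and $h:\mathbb R^n\to\mathbb R^p$, with $m\ge0$ arbitrary and $0\le p<n$. As in [6], we assume:

(c0) For each set $\alpha$ of components of $G$, zero is a regular value of $(G_\alpha,H)$.

**Proposition 11.** *Assume (c0). Let $q\ge1$, $f\in C^{q+1}$ and $g,h,G,H\in C^k$, where*
$$k=\max\big\{q+1,\ q\,(n-\max\{p,1\}+1)\big\}.$$
*Then the number of critical points of $(S(u,v,w))$ in any fixed compact set belongs to $L^q_{\rm loc}(\mathbb R^n\times\mathbb R^m\times\mathbb R^p)$.*

**Proof.** There are finitely many choices for the active sets $J$ of $g$ and $\alpha$ of $G$, so we fix them. By (c0), the set $\{G_\alpha=0,\ H=0\}$ is empty or is a closed $C^k$ submanifold, of dimension $\ell$ say. Its intersection with the compact set is covered by finitely many $C^k$ patches of this submanifold.

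Put $m'=\#J+p$. If $m'>\ell$, the active gradients are dependent, and there are no critical points with these active sets. Otherwise, each such critical point is counted by $N_X(u,(v_J,w))$ for one of the patches $X$, with constraint map $(g_J,h)$. Either $m'=0$ or $q(\ell-m'+1)\le k$, so Lemma 8 applies. It bounds the integral over $(v_J,w)$ and bounded $u$. The remaining components of $v$ range over a bounded set, and integration over them gives a finite factor. Q.E.D.
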